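# The Degree of a Maximal Monotone Operator by Connectedness: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

Riahi's degree of a maximal monotone operator on a bounded open set, with no zero on the boundary, equals 1 if the set contains a zero and 0 otherwise. Starting from this formula, we prove its properties and its uniqueness without any earlier degree theory, in reflexive spaces that are locally uniformly convex together with their duals. One property needs a correction. Homotopy invariance, as originally stated, holds in finite dimensions and fails in every infinite-dimensional space of this kind. We prove it under a locally uniform boundary condition, which on balls centred at the origin is also necessary.

*Keywords:* Topological degree, Maximal monotone operator, Tikhonov approximation, Graph-continuity, Continuation method.

## 1. Introduction

A continuation method carries the solvability of one equation along a deformation to another, usually by means of a topological degree. Browder [10] built a degree for mappings of class $(S_+)$ from Brouwer's degree by Galerkin approximation. Berkovits and Mustonen [7] obtained it from the Leray–Schauder degree. For a maximal monotone operator $A$, Riahi [15] defined

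$$\deg(A,\Omega,0)=\lim_{\lambda\searrow0}d(A^\lambda,\Omega,0),\qquad A^\lambda=(A^{-1}+\lambda J^{-1})^{-1}+\lambda J, \tag{1}$$

where $d$ is Browder's degree and $J$ is the duality mapping. His main theorem [15, Theorem 4.2] asserts normalization, solvability, homotopy invariance and additivity. Uniqueness and a continuation theorem are derived from it. The later simplified constructions of Chen, O'Regan, Wang and Agarwal [11] in finite dimensions, and of Niksirat [14] in separable spaces, still rest on Brouwer's degree.

We show that connectedness can replace all of this degree theory. The zero set of $A$ is convex, so if it misses $\partial\Omega$ it lies on one side of $\partial\Omega$. The solution of $0\in Au+\mu Ju$ detects that side as $\mu\searrow0$, and it depends continuously on $A$ and $\mu$. The only substantial result used in our proof of the four properties is the surjectivity of $A+\mu J$, which is already needed to write down (1). Browder's degree enters once, afterwards, to check that our formula agrees with (1).

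**The theorem of [15] cannot be proved exactly as printed, because its homotopy clause is false.** That clause assumes only that the family $(A_t)$ is graph-continuous and that $0\notin A_t(\partial\Omega)$ for all $t$. In $L^2(0,1)$, let $\Omega$ be the open ball of centre $0$ and radius $1/2$, let $a(t)=t^{-1/2}\mathbf 1_{(0,t)}$, and put

$$A_0x=x,\qquad A_tx=x-\frac{t+\langle x,a(t)\rangle}{1+t}\,a(t)\quad(0<t\le1).$$

These maps are continuous, affine and monotone. Since $a(t)\to0$ weakly, $t\mapsto A_tx$ is continuous on $[0,1]$ for every $x$. Yet for $t>0$ the only zero is the unit vector $a(t)$, so the degree jumps from 1 to 0.

We prove normalization, solvability, additivity and uniqueness at full strength. We prove homotopy invariance, over a connected parameter space, when $0\notin(A_t+\mu J)(\partial\Omega)$ for small $\mu\ge0$, locally uniformly in $t$. This covers the printed statement in finite dimensions. In any dimension it covers the customary hypothesis $0\notin\overline{\bigcup_tA_t(\partial\Omega)}$ (compare [14, Definition 2.6]). On balls centred at the origin it covers every case in which the printed conclusion is true.

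The closest earlier approach is that of Attouch, Penot and Riahi [3], [4]. As reported in [15], they obtained continuation theorems by a connectedness argument, in Hilbert spaces and under compactness assumptions. Granas [13] gave a degree-free continuation method for contractions, and Frigon [12] discusses the analogous failure of homotopy invariance for nonexpansive maps. Our two propositions on Tikhonov approximation are classical in substance: see [8], [9] for the limit, and [1], [2, Prop. 3.60] for continuity. We prove both in full. Our contribution is to reduce the degree theorem to them and to correct its boundary condition.

Section 2 fixes notation and Section 3 treats the approximation. Section 4 contains the main theorem (Theorem 4.2), uniqueness, the comparison with (1) and the continuation theorem. Section 5 examines the boundary condition, and Section 6 gives an application to convex functions.

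## 2. Notation and preliminaries

As in [15], $X$ is a real reflexive Banach space, and $X$ and $X^*$ are locally uniformly convex. The duality mapping is defined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. It is a strictly monotone homeomorphism of $X$ onto $X^*$, and $J(cx)=cJx$ for real $c$. For every net $(x_i)$,

$$\langle Jx_i-Jx,x_i-x\rangle\to0\quad\Longrightarrow\quad \|x_i-x\|\to0. \tag{2}$$

Indeed, the pairing is at least the sum of the nonnegative terms $(\|x_i\|-\|x\|)^2$ and $\|x\|\|x_i\|-\langle Jx,x_i\rangle$. Hence $\|x_i\|\to\|x\|$ and $\|x_i+x\|\to2\|x\|$, and local uniform convexity applies.

Operators are identified with their graphs. If $A\subset X\times X^*$ is maximal monotone, its zero set is

$$Z(A)=A^{-1}(0)=\{p\in X:\ \langle y,x-p\rangle\ge0\ \text{ for all }(x,y)\in A\}. \tag{3}$$

In particular $Z(A)$ is convex.

**Definition 2.1.** Let $T$ be a topological space. A family $(A_t)_{t\in T}$ of maximal monotone operators is *graph-continuous* if, for every net $t_i\to t$ and every $(x,y)\in A_t$, there are $(x_i,y_i)\in A_{t_i}$ converging in norm to $(x,y)$.

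This is the Kuratowski–Painlevé continuity of [15]. The other inclusion is automatic: a norm limit of points of $A_{t_i}$ is monotonically related to all of $A_t$, and so belongs to $A_t$.

We use the following standard results.

**(F1)** If $A$ is maximal monotone and $\mu>0$, then $A+\mu J$ is onto $X^*$ ([16]; see [17] for a proof by convex analysis).

**(F2)** An everywhere defined, monotone, demicontinuous map from a reflexive space to its dual is maximal monotone [5].

**(F3)** If $A$ is maximal monotone and $\lambda>0$, the Yosida approximation $Y_\lambda=\{(x+\lambda J^{-1}y,\,y):(x,y)\in A\}$ is a single-valued, everywhere defined, monotone, demicontinuous map, bounded on bounded sets [5], [8].

## 3. Tikhonov approximation

Let $A$ be maximal monotone and $\mu>0$. By (F1) and the strict monotonicity of $J$, there is exactly one point $u=u_A(\mu)$ with $-\mu Ju\in Au$. Monotonicity of $A$ gives

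$$\langle \mu Ju+y,\,u-x\rangle\le0\qquad\text{for all }(x,y)\in A. \tag{4}$$

In particular,

$$\langle Ju,u-p\rangle\le0,\quad\text{and so}\quad\|u\|\le\|p\|,\qquad\text{for all }p\in Z(A). \tag{5}$$

**Proposition 3.1.** *Let $\mu\searrow0$. If $Z(A)=\emptyset$, then $\|u_A(\mu)\|\to\infty$. Otherwise $u_A(\mu)$ converges in norm to the element of least norm of $Z(A)$.*

**Proof.** Suppose that $\mu_n\to0$ and that $u_n=u_A(\mu_n)$ is bounded. Pass to a subsequence converging weakly to some $p$. Since $\mu_nJu_n\to0$ in norm, (4) and (3) give $p\in Z(A)$. This proves the first assertion.

If $Z(A)\ne\emptyset$, then (5) makes $(u_n)$ bounded for every sequence $\mu_n\to0$. Along the subsequence above, (5) gives

$$0\le\langle Ju_n-Jp,u_n-p\rangle\le-\langle Jp,u_n-p\rangle\to0,$$

so $u_n\to p$ by (2). By (5) again, $p$ has least norm in $Z(A)$. There is only one such point, because $Z(A)$ is convex and the norm is strictly convex. Hence the whole curve converges to it. □

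**Proposition 3.2.** *If $(A_t)_{t\in T}$ is graph-continuous, then $u(t,\mu)=u_{A_t}(\mu)$ is norm continuous on $T\times(0,\infty)$.*

**Proof.** Let $(t_i,\mu_i)\to(t,\mu)$, and write $u_i=u(t_i,\mu_i)$ and $u=u(t,\mu)$. Choose $(x_i,y_i)\in A_{t_i}$ converging to $(u,-\mu Ju)$. Then $z_i=-y_i/\mu_i\to Ju$, and (4) reads

$$\langle Ju_i-z_i,\,u_i-x_i\rangle\le0.$$

Thus $\|u_i\|^2\le(\|x_i\|+\|z_i\|)\|u_i\|+\|x_i\|\|z_i\|$, and $(u_i)$ is eventually bounded. Replacing $z_i$ and $x_i$ by their limits therefore changes the displayed pairing by a quantity tending to zero. As $J$ is monotone, $\langle Ju_i-Ju,u_i-u\rangle\to0$, and (2) gives $u_i\to u$. □

## 4. Degree for maximal monotone operators

Call $(A,\Omega)$ *admissible* if $A$ is maximal monotone, $\Omega\subset X$ is bounded and open, and $0\notin A(\partial\Omega)$. The characteristic function $\mathbf 1_\Omega$ is locally constant off $\partial\Omega$, so it is constant on every connected set that misses $\partial\Omega$. For an admissible pair, $Z(A)$ therefore lies in $\Omega$ or in $X\setminus\overline\Omega$.

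**Definition 4.1.** For an admissible pair, put

$$\deg(A,\Omega,0)=\begin{cases}1&\text{if }Z(A)\cap\Omega\neq\emptyset,\\0&\text{otherwise.}\end{cases}$$

Proposition 4.4 will show that this is the number (1). By Proposition 3.1,

$$\deg(A,\Omega,0)=\mathbf 1_\Omega(u_A(\mu))\qquad\text{for all sufficiently small }\mu>0. \tag{6}$$

**Theorem 4.2.** *Let $X$ be as in Section 2, let $\Omega\subset X$ be bounded and open, and let $A$ be maximal monotone.*

(i) *If $0\in\Omega$, then $\deg(J,\Omega,0)=1$.*

(ii) *If $0\notin A(\overline\Omega)$, then $\deg(A,\Omega,0)=0$.*

(iii) *Let $T$ be connected and $(A_t)_{t\in T}$ graph-continuous. Suppose that each point of $T$ has a neighbourhood $V$ for which there is $\mu_0>0$ with*

$$0\notin(A_t+\mu J)(\partial\Omega)\qquad\text{for all }t\in V,\ 0\le\mu\le\mu_0. \tag{B}$$

*Then $\deg(A_t,\Omega,0)$ does not depend on $t$.*

(iv) *If $\Omega_1,\Omega_2\subset\Omega$ are open and disjoint, and $0\notin A\big(\overline\Omega\setminus(\Omega_1\cup\Omega_2)\big)$, then*

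$$\deg(A,\Omega,0)=\deg(A,\Omega_1,0)+\deg(A,\Omega_2,0).$$

**Proof.** Parts (i) and (ii) follow from the definition, since $Z(J)=\{0\}$.

(iii) For $t\in V$, the curve $\mu\mapsto u(t,\mu)$, $0<\mu\le\mu_0$, is continuous by Proposition 3.2 and misses $\partial\Omega$ by (B). So $\mathbf 1_\Omega$ is constant along it, and (6) gives

$$\deg(A_t,\Omega,0)=\mathbf 1_\Omega(u(t,\mu_0))\qquad(t\in V).$$

The map $t\mapsto u(t,\mu_0)$ is also continuous on $V$ and misses $\partial\Omega$. Hence the degree is locally constant on the connected space $T$, and so it is constant.

(iv) The boundaries of $\Omega,\Omega_1,\Omega_2$ lie in $\overline\Omega\setminus(\Omega_1\cup\Omega_2)$, so the three degrees are defined. If $Z(A)$ misses $\Omega$, all three vanish. Otherwise $Z(A)$ lies in $\Omega$, hence in $\Omega_1\cup\Omega_2$. Being connected, it meets exactly one of these two sets. □

From now on, "(B)" denotes the whole local hypothesis in (iii).

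**Theorem 4.3.** *Every integer-valued function $D(A,\Omega)$ of admissible pairs with properties* (i)–(iv) *equals $\deg(A,\Omega,0)$.*

**Proof.** If $A$ has no zero in $\Omega$, use (ii). Otherwise $\emptyset\ne Z(A)\subset\Omega$. Fix $p\in Z(A)$ and an open ball $U\supset\overline\Omega$ centred at the origin. Properties (iv) and (ii), applied to the subsets $\Omega$ and $U\setminus\overline\Omega$ of $U$, give $D(A,\Omega)=D(A,U)$.

Put $Y_0=A$ and $H_s=(1-s)Y_s+sJ$ for $0\le s\le1$. Then $H_0=A$, $H_1=J$, and each $H_s$ is maximal monotone by (F2) and (F3). The graph of $H_s$ consists of the points

$$\big(x+sJ^{-1}y,\ (1-s)y+sJ(x+sJ^{-1}y)\big),\qquad(x,y)\in A.$$

Each of these points moves continuously with $s$, so the family is graph-continuous.

Let $0\in(H_s+\mu J)w$ with $\mu\ge0$. If $s=\mu=0$, then $w\in Z(A)\subset U$. Otherwise $s+\mu>0$ and $(s+\mu)Jw=-(1-s)y$ for some $y\in Y_sw$. Since $(p,0)\in Y_s$, monotonicity gives $\langle Jw,w-p\rangle\le0$. Thus $\|w\|\le\|p\|$, and again $w\in U$. So (B) holds on $U$, and $D(A,U)=D(J,U)=1$. □

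Our axiom (iii) demands less than the printed one, so this theorem contains the uniqueness assertion of [15, Theorem 4.3].

For the comparison with (1), recall that $f$ is *of class* $(S_+)$ if $x_n\to x$ weakly and $\limsup\langle f(x_n),x_n-x\rangle\le0$ imply $x_n\to x$ in norm. Browder's degree $d(f,\Omega,y)$ is defined for bounded demicontinuous maps $f:\overline\Omega\to X^*$ of this class and $y\notin f(\partial\Omega)$. It has the following properties [10]:

- $d(f,\Omega,y)=0$ if $y\notin f(\overline\Omega)$;
- $d(J,\Omega,y)=1$ if $y\in J(\Omega)$;
- $d(f_s,\Omega,y(s))$ is constant on $[0,1]$ if $f_s=(1-s)f_0+sf_1$ joins two such maps, $y(\cdot)$ is continuous, and $y(s)\notin f_s(\partial\Omega)$ for all $s$.

**Proposition 4.4.** *If $(A,\Omega)$ is admissible, then for all small $\lambda>0$ the degree $d(A^\lambda,\Omega,0)$ is defined and equals the number in Definition 4.1.*

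**Proof.** By (F3), $A^\lambda=Y_\lambda+\lambda J$ is bounded on bounded sets and demicontinuous, and

$$\langle A^\lambda x'-A^\lambda x,x'-x\rangle\ge\lambda\langle Jx'-Jx,x'-x\rangle.$$

So it is strictly monotone and, by (2), of class $(S_+)$. The equation $A^\lambda x=0$ means $-\lambda Jx\in A((1+\lambda^2)x)$. Its only solution is

$$x_\lambda=\frac1{1+\lambda^2}\,u_A\Big(\frac{\lambda}{1+\lambda^2}\Big). \tag{7}$$

By Proposition 3.1, for small $\lambda$ we have $x_\lambda\notin\partial\Omega$ and $\mathbf 1_\Omega(x_\lambda)=\deg(A,\Omega,0)$. If $x_\lambda\notin\overline\Omega$, then $d(A^\lambda,\Omega,0)=0$. If $x_\lambda\in\Omega$, note that the strictly monotone map $(1-s)A^\lambda+sJ$ takes the value $sJx_\lambda$ at $x_\lambda$ and nowhere else. Hence $d(A^\lambda,\Omega,0)=d(J,\Omega,Jx_\lambda)=1$. □

**Theorem 4.5.** *Under the assumptions of Theorem* 4.2 (iii), *including* (B), *suppose that some $A_{t_0}$ has a zero in $\Omega$. Then $\emptyset\ne Z(A_t)\subset\Omega$ for every $t\in T$.*

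**Proof.** The degree is 1 at $t_0$, hence at every $t$. So the convex set $Z(A_t)$ meets $\Omega$ and misses $\partial\Omega$. □

## 5. The boundary condition

The hypothesis printed in [15] is the case $\mu=0$ of (B):

$$0\notin A_t(\partial\Omega)\qquad\text{for all }t\in T. \tag{B$_0$}$$

**Proposition 5.1.** *Let $\Omega$ be bounded and open, and let $(A_t)_{t\in T}$ be graph-continuous and satisfy* (B$_0$). *Then* (B) *holds in each of the following cases:*

(a) *$0$ is not in the norm closure of $\bigcup_tA_t(\partial\Omega)$;*

(b) *$\partial\Omega\cap\bigcup_t\operatorname{dom}A_t$ is relatively compact, as it always is when $\dim X<\infty$;*

(c) *$\Omega$ is a ball centred at the origin and $\deg(A_t,\Omega,0)$ does not depend on $t$.*

**Proof.** (a) As $\mu\to0$, $\mu Jx\to0$ uniformly on the bounded set $\partial\Omega$.

(b) If (B) fails at $t$, there are nets $t_i\to t$, $\mu_i\to0$ and $x_i\in\partial\Omega$ with $-\mu_iJx_i\in A_{t_i}x_i$. A subnet of $(x_i)$ converges in norm to some $x\in\partial\Omega$. Then $0\in A_tx$, contrary to (B$_0$).

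(c) Let $R$ be the radius. If the degree is 1, then (5) gives $\|u(t,\mu)\|<R$ for all $t$ and all $\mu>0$, and (B) follows.

Suppose that the degree is 0, and fix $t_0$. Propositions 3.1 and 3.2 give $\mu_0>0$ and a neighbourhood $V$ of $t_0$ on which $\|u(t,\mu_0)\|>R$. For $t\in V$ and $0<\mu<\mu_0$, put $u=u(t,\mu)$ and $v=u(t,\mu_0)$. By (4), $\langle\mu Ju-\mu_0Jv,u-v\rangle\le0$, so

$$(\mu_0-\mu)\langle Jv,u-v\rangle\ge\mu\langle Ju-Jv,u-v\rangle\ge0.$$

Hence $\|u\|\ge\|v\|>R$, and (B) holds. □

For general $\Omega$ we claim only that (B) is sufficient. The next result shows that (B$_0$) alone is insufficient in every infinite-dimensional $X$, however the degree is defined.

**Theorem 5.2.** *Let $\dim X=\infty$ and $\Omega=\{x:\|x\|<1/2\}$. There is a graph-continuous family $(A_t)_{t\in[0,1]}$ with $A_0=J$ such that, for $t>0$, $Z(A_t)$ consists of one unit vector. Consequently no function of admissible pairs satisfies* (i), (ii) *and the version of* (iii) *with* (B$_0$) *in place of* (B).

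**Proof.** We first construct a continuous path of unit vectors $a(t)$, $0<t\le1$, tending weakly to $0$ as $t\to0$. Riesz's lemma and reflexivity give a weakly convergent sequence whose terms are at mutual distance at least $1/2$. Its normalized successive differences $e_n$ tend weakly to $0$. Change their signs inductively so that $\langle Je_n,e_{n+1}\rangle\ge0$. Then

$$\|(1-s)e_n+se_{n+1}\|\ge\max(1-s,\,2s-1)\ge\tfrac13\qquad(0\le s\le1).$$

Let $w$ be the piecewise affine path with $w(1/n)=e_n$, and take $a=w/\|w\|$.

Define $G_t:X^*\to X$ by

$$G_0=J^{-1},\qquad G_ty=J^{-1}y+\Big(1+\frac{\langle y,a(t)\rangle}{t}\Big)a(t)\quad(t>0).$$

These maps are continuous and monotone. By (F2) they are maximal monotone, and so are their inverses $A_t=G_t^{-1}$. We have $A_0=J$, and $Z(A_t)=\{G_t0\}=\{a(t)\}$ for $t>0$.

At $t>0$ the family is graph-continuous because $G_ty$ is continuous in $t$. At $t=0$, given $y\in X^*$, put

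$$y_t=y-\big(t+\langle y,a(t)\rangle\big)Ja(t).$$

Then $y_t\to y$ and $\langle y_t,a(t)\rangle=-t$, so $G_ty_t=J^{-1}y_t$. The points $(J^{-1}y_t,y_t)\in A_t$ converge to $(J^{-1}y,y)$, as required.

Finally (B$_0$) holds, while (i) forces the value 1 at $t=0$ and (ii) forces the value 0 for $t>0$. □

**Remark 5.3.** The example also contradicts [15, Theorem 4.5] and the existence assertion of [15, Theorem 4.3]. The proof of homotopy invariance in [15] needs $0\notin A_t^\lambda(\partial\Omega)$ for $0<\lambda\le\lambda_0$, with $\lambda_0$ independent of $t$. The argument by contradiction given there keeps $t$ fixed, and so does not yield this uniformity. If the uniformity is assumed together with (B$_0$), our proof of (iii) applies unchanged, with the curve (7) in place of $u(t,\mu)$.

## 6. Application to convex functions

Write $\mathcal M(f)$ for the set of minimizers of a proper lower semicontinuous convex function $f$ on $X$. The subdifferential $\partial f$ is maximal monotone [5], and $Z(\partial f)=\mathcal M(f)$. Mosco convergence of a sequence of such functions to another implies graph convergence of the subdifferentials [2, Theorem 3.66].

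**Proposition 6.1.** *Let $(f_t)$ be a Mosco-continuous family of such functions on a connected metric space $T$, and let $\Omega$ be bounded and open. Suppose that, for some $\mu_0>0$, the sets $\mathcal M(f_t+\frac\mu2\|\cdot\|^2)$ miss $\partial\Omega$ for all $t\in T$ and $0\le\mu\le\mu_0$. If some $f_{t_0}$ has a minimizer in $\Omega$, then $\emptyset\ne\mathcal M(f_t)\subset\Omega$ for every $t$.*

**Proof.** The family $(\partial f_t)$ is graph-continuous. A zero of $\partial f_t+\mu J$ minimizes $f_t+\frac\mu2\|\cdot\|^2$, so (B) holds. Apply Theorem 4.5. □
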